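\documentclass[11pt]{amsart}

\usepackage{amssymb,mathtools,enumerate}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\aux}{aux}
\DeclareMathOperator{\ini}{in}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
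\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title[The number of variables in characterizations of the numerical radius]
{On the number of variables in semidefinite programming characterizations of the numerical radius and its dual norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{15A60, 15A69, 14P10, 52A20, 90C22}
\keywords{Numerical radius, dual of numerical radius, semidefinite programming, auxiliary variables, spectrahedral shadow, spectral norm of 3-tensors.}

\begin{abstract}
The numerical radius of an $n\times n$ complex matrix and its dual norm have semidefinite programming characterizations with $n^2$ and $n^2-1$ auxiliary real variables. We ask how many of these variables can be removed if the linear matrix inequality may have any finite order. For the numerical radius the least possible number is exactly $n^2-1$ if $n\ge 3$, and $1$ if $n=2$. For the dual norm it is at least $n^2/4-O(n^{4/3})$. For real $2\times m\times n$ tensors with $m\ge n\ge 2$, the least number is exactly $n(n-1)/2$ for the spectral norm, and is of order $n^2$ for the nuclear norm.
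\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Let $\F$ be $\R$ or $\C$. We write $\rH_n(\F)$ for the real space of selfadjoint matrices in $\F^{n\times n}$, and put $\rH_n=\rH_n(\C)$, $\rS_n=\rH_n(\R)$. The notation $A\succeq 0$ ($A\succ0$) means that $A$ is positive semidefinite (definite). The numerical radius of $C\in\C^{n\times n}$ and its dual norm are
\[
r(C)=\max_{\|x\|=1}|x^*Cx|,\qquad r^\vee(C)=\max_{r(F)\le 1}\Re\tr F^*C.
\]
Friedland and Li \cite{FL23} give direct proofs of the following semidefinite programming (SDP) characterizations, which go back to Ando \cite{And73} and Mathias \cite{Mat93}:
\begin{align}
r(C)\le c&\iff \begin{bmatrix} cI+Z&C\\C^*&cI-Z\end{bmatrix}\succeq 0\ \text{ for some } Z\in\rH_n,\label{SDPr}\\
r^\vee(C)\le c&\iff \begin{bmatrix} X&C\\C^*&X\end{bmatrix}\succeq 0\ \text{ for some } X\in\rH_n,\ \tr X=c.\label{SDPdual}
\end{align}
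They deduce that both norms, and also the spectral and nuclear norms of real $2\times m\times n$ tensors, can be approximated in polynomial time.

In addition to $C$ and $c$, these formulas contain $n^2$ and $n^2-1$ real unknowns. This paper is about how far these numbers can be lowered. For a norm $\nu$ on a finite dimensional real space, let $\aux(\nu)$ be the least $k$ for which there is an affine map $A$ into hermitian matrices with
\begin{equation}\label{defaux}
\nu(C)\le c\iff A(C,c,z)\succeq0\ \text{ for some } z\in\R^k.
\end{equation}
The order of the matrices is finite but unrestricted, and so are the coefficients of $A$.

Large matrices can make a great difference. The usual SDP for the nuclear norm of $C$ has about $2n^2$ auxiliary variables, yet none is needed. Indeed, the nuclear norm is the sum of the $n$ largest eigenvalues of $\left[\begin{smallmatrix}0&C\\C^*&0\end{smallmatrix}\right]$, and so it is the largest eigenvalue of the $n$-th additive compound of this matrix. See \cite{SSS11,SPW15} for descriptions of this kind. The operator norm needs no auxiliary variable either. The norms $r$ and $r^\vee$ are within a factor $2$ of the operator norm and the nuclear norm, but they behave quite differently.

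\begin{theorem}\label{thm:r}
On $\C^{n\times n}$ one has $\aux(r)=n^2-1$ if $n\ne2$, and $\aux(r)=1$ if $n=2$.
\end{theorem}

Thus for $n\ge3$ exactly one of the variables in Ando's formula can be saved.

\begin{theorem}\label{thm:dual}
Let $m\ge3$ and $d\ge1$ be integers with $2m(d+1)\le n$. Then on $\C^{n\times n}$ one has $\aux(r^\vee)\ge m^2d^2-d(d+1)/2$. Consequently
\[
n^2/4-O(n^{4/3})\le\aux(r^\vee)\le n^2-1.
\]
\end{theorem}

For real $2\times m\times n$ tensors, the formulas of \cite{FL23} for the spectral norm $\|\cdot\|_\sigma$ and the nuclear norm $\|\cdot\|_*$ use about $(m+n)^2$ variables.

\begin{theorem}\label{thm:tensor}
Let $m\ge n\ge 2$. On $\R^2\otimes\R^m\otimes\R^n$ one has
\[
\aux(\|\cdot\|_\sigma)=\frac{n(n-1)}2,\qquad
\frac{n^2}{16}-O(n^{4/3})\le \aux(\|\cdot\|_*)\le \frac{3n(n+1)}2 .
\]
\end{theorem}

For $r^\vee$ and $\|\cdot\|_*$ we determine only the order of growth. The constants remain open.

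Most known lower bounds for semidefinite representations concern the order of the matrices or of their diagonal blocks. See \cite{Ave19,FS18,LS26} and the survey \cite{FGPST22}. Such bounds do not limit $k$ in \eqref{defaux}. The number $k$ appears as a parameter in the study of generic representations in \cite{SS15}. As far as we know, the earlier obstructions that hold for matrices of all orders are of two kinds. Nonexposed faces \cite{RG95} and the failure of rigid convexity \cite{HV07} rule out $k=0$. The methods of Scheiderer \cite{Sch18}, Fawzi \cite{Faw21} and Bodirsky--Kummer--Thom \cite{BKT22} rule out every finite $k$, and hence do not apply to our norms.

Our proofs start from two known ideas. A semidefinite representation gives sum of squares certificates for all valid linear inequalities \cite{GPT13}. These certificates can be chosen analytic near a generic point, and can be rescaled there \cite{Sch18,Faw21}. In Section \ref{sec:ker} we polarize the certificates to obtain a linear space of kernels, whose dimension is controlled by $k$. In Section \ref{sec:r} a count of Taylor coefficients gives $\aux(r)\ge n^2-2$ for $n\ge3$. The last variable takes a different argument. We show that a representation with $n^2-2$ variables would produce Ando's kernels multiplied by a scalar function, and that the function required is incompatible with matrices of finite order. Section \ref{sec:dual} treats the dual norm, and Section \ref{sec:appl} treats tensors.

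\section{Semidefinite representations and positive kernels}\label{sec:ker}
\subsection{Sections and limits}
For a convex set $\cK$ in a finite dimensional real affine space, let $\aux(\cK)$ be the least value of $\dim\cB$ in a representation
\begin{equation}\label{rep}
\cK=\{p:\ A(p)+B\succeq0\text{ for some }B\in\cB\}.
\end{equation}
Here $A$ is an affine map into some $\rS_s$, and $\cB$ is a subspace of $\rS_s$. Hermitian matrices give the same number, since $Z=X+\bi Y\succeq0$ is equivalent to $\hat Z=\left[\begin{smallmatrix}X&-Y\\Y&X\end{smallmatrix}\right]\succeq 0$. Thus $\aux(\nu)$ is the value of $\aux$ on the epigraph of $\nu$. Taking the preimage under an affine map does not increase $\aux$. The same is true for limits of such preimages.

\begin{lemma}\label{lem:limit}
Let $\cK_1,\cK_2,\ldots\subseteq\R^p$ be preimages under affine maps of one convex set $\cK_0$, with $\aux(\cK_0)=k<\infty$. Let $\cK\subseteq\R^p$ be closed and convex with nonempty interior. Assume that
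\begin{enumerate}[{\rm (i)}]
\item each interior point of $\cK$ lies in $\cK_j$ for all large $j$;
\item each point that lies in infinitely many $\cK_j$ lies in $\cK$.
\end{enumerate}
Then $\cK$ has a representation \eqref{rep} with $\dim\cB\le k$ in which some $A(p)$ is positive definite.
\end{lemma}
\begin{proof}
We may assume that $\cK\neq\R^p$ and that $0$ is interior to $\cK$. Apply (i) to the vertices of a small simplex. It follows that each interior point of $\cK$ has a neighborhood contained in $\cK_j$ for all large $j$.

Each $\cK_j$ has a representation $(A_j,\cB_j)$ with $\dim \cB_j\le k$ and order bounded independently of $j$. Restrict the pair $(p,B)$ to the affine hull of the feasible set, which projects onto $\R^p$, and remove the common null space of the feasible matrices. Then
\begin{equation}\label{strict}
\operatorname{int}\cK_j=\{p:\ A_j(p)+B\succ0\text{ for some }B\in\cB_j\}.
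\end{equation}
If $\cB_j$ contains a nonzero $B_0\succeq0$, compress all matrices to $\ker B_0$. This preserves \eqref{strict}, since a matrix that is positive definite on $\ker B_0$ becomes positive definite after adding a large multiple of $B_0$. After finitely many steps $\cB_j$ contains no such $B_0$.

The positive semidefinite matrices in $A_j(0)+\cB_j$ now form a compact set. Take the one of maximal determinant, and make it the identity by a congruence. So we may assume that $A_j(0)=I$ and, by maximality, that all matrices in $\cB_j$ have trace zero. We may also replace $A_j(p)$ by its component orthogonal to $\cB_j$. For $p$ in a fixed small ball about $0$ there is $B\in\cB_j$ with $A_j(p)+B\succ0$, and the same holds for $-p$. Hence
\[
\|A_j(p)\|_F\le\|A_j(p)+B\|_F\le \tr A_j(p)\le \tr A_j(p)+\tr A_j(-p)=2\tr I .
\]
Pass to a subsequence along which the order and $\dim\cB_j$ are constant, $A_j\to A$ and $\cB_j\to\cB$. Let $\cK'$ be the set represented by $(A,\cB)$.

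The trace of a feasible matrix depends only on $p$. By compactness, $\cK'$ is closed and contains $\operatorname{int}\cK$. Conversely, let $p\in\cK'$ and $0\le\lambda<1$. As $A(0)=I$, the set $A(\lambda p)+\cB$ contains a positive definite matrix. By \eqref{strict} and (ii), $\lambda p\in\cK$. Therefore $\cK'=\cK$.
\end{proof}

\subsection{The kernels of a representation}
Let $\Omega\subseteq\R^p$ be open and connected. By a \emph{kernel} on $\Omega$ we mean a symmetric function $b:\Omega\times\Omega\to\R$ that is a \emph{finite} sum of products $\phi(\xi)\psi(\eta)$ of real analytic functions. Its \emph{diagonal} is the function $b(\xi,\xi)$, its \emph{row} at $\xi$ is $b(\xi,\cdot)$, and its \emph{range} is the span of its rows.

A kernel is \emph{positive} if all matrices $[b(\xi_i,\xi_j)]$ are positive semidefinite. This means that $b=\sum_i\psi_i(\xi)\psi_i(\eta)$ for finitely many functions $\psi_i$. In any such expression the $\psi_i$ span the range of $b$. A positive kernel satisfies
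\begin{equation}\label{CS}
b(\xi,\eta)^2\le b(\xi,\xi)\,b(\eta,\eta).
\end{equation}
So its row at a zero of the diagonal vanishes. Also, in a finite dimensional space of kernels, a family of positive kernels with pointwise bounded diagonals is bounded.

\begin{lemma}\label{lem:ker}
Let $\cK$ be a closed convex set of nonnegative polynomials on $\R^p$ which spans a finite dimensional space $\cL$. Assume that $0$ is not in the affine hull of $\cK$, and that $\aux(\cK)=k<\infty$. Then on some open ball there is a space $\cE$ of kernels with $\dim\cE\le\dim\cL+k$, such that each $f\in\cK$ is the diagonal of a positive kernel in $\cE$.
\end{lemma}
\begin{proof}
We work in the affine hull of $\cK$. Lemma \ref{lem:limit}, applied to a constant sequence, gives a strictly feasible representation $(A,\cB)$ with $\dim\cB\le k$. For each $\xi$ the function $f\mapsto f(\xi)$ is nonnegative on $\cK$. Strong duality under Slater's condition \cite{BN01} gives $Y(\xi)\succeq0$ and $\mu(\xi)\ge0$ with
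\[
f(\xi)=\tr Y(\xi)(A(f)+B)+\mu(\xi)\quad\text{for all } f\in\cK,\ B\in\cB.
\]
Append a diagonal entry $1$ to $A$, and absorb $\mu$ into $Y$. We can choose $Y$ to be a semialgebraic function of $\xi$. Then $V=Y^{1/2}$ is semialgebraic, and so it is real analytic on some open ball \cite{BCR98}.

To a symmetric matrix $M$ attach the kernel $\tr V(\xi)MV(\eta)$. This kernel is positive if $M\succeq0$, and it has diagonal $f$ if $M\in A(f)+\cB$. The matrices $A(f)+B$ span a space of dimension at most $\dim\cL+k$. Let $\cE$ be the corresponding space of kernels.
\end{proof}

\subsection{Initial forms}
Let $\Omega=\Omega_1\times\Omega_2$, where $\Omega_1$ is a ball about $0$ and $\Omega_2$ may be a point. Let $\delta_\varepsilon$ multiply the coordinates of $\Omega_1$ by $\varepsilon$. Expand a kernel as $b=\sum_j b^{[j]}$, where $b^{[j]}$ is homogeneous of total degree $j$ in the $\Omega_1$-coordinates of the two arguments. For a finite dimensional space $\cE$ of kernels put
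\[
\ini_j\cE=\{b^{[j]}:\ b\in\cE,\ b^{[i]}=0\text{ for }i<j\},\qquad \ini\cE=\bigoplus_j\ini_j\cE.
\]
Then $\dim\ini\cE=\dim\cE$.

\begin{lemma}\label{lem:scale}
Let $w\ge0$ be an integer, let $b_\varepsilon\in\cE$ be bounded along a sequence $\varepsilon\to0$, and put $\tilde b_\varepsilon(\xi,\eta)=\varepsilon^{-w}b_\varepsilon(\delta_\varepsilon\xi,\delta_\varepsilon\eta)$.
\begin{enumerate}[{\rm (a)}]
\item If $\tilde b_\varepsilon$ converges pointwise, then its limit lies in $\bigoplus_{j\le w}\ini_j\cE$.
\item If each $b_\varepsilon$ is positive and each $\tilde b_\varepsilon$ has diagonal $\phi$, then a subsequence of $\tilde b_\varepsilon$ converges pointwise to a positive kernel with diagonal $\phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
At each point $\tilde b_\varepsilon=\sum_{j\le w}\varepsilon^{j-w}b_\varepsilon^{[j]}+O(\varepsilon)$, and the sum lies in a fixed finite dimensional space. Together with \eqref{CS} this proves (b).

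In (a) let $b$ be the limit. Then $\varepsilon^{j-w}b^{[j]}_\varepsilon\to b^{[j]}$ for $j\le w$. So the components of degrees $0,\ldots,j$ of $\varepsilon^{j-w}b_\varepsilon\in\cE$ tend to $0,\ldots,0,b^{[j]}$. The truncations at degree $j$ of the elements of $\cE$ form a finite dimensional space, which is closed. Hence $b^{[j]}\in\ini_j\cE$.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $\Phi(p)$ be linear maps from a finite dimensional space to a space of functions, such that each value of $\Phi(p)e$ is analytic in $p$ on a connected open set. Then $\Phi(p)$ has maximal rank on a dense open set. If $p_0$ lies in this set and $\Phi(p_0)e=0$, then every directional derivative of $\Phi(p)e$ at $p_0$ lies in the image of $\Phi(p_0)$.
\end{lemma}
\begin{proof}
Maximal rank is witnessed by a nonzero analytic minor. By Cramer's rule, near $p_0$ there is an analytic $e(p)$ with $e(p_0)=e$ and $\Phi(p)e(p)=0$. Differentiate this identity.
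\end{proof}

\section{The number of variables for $r(\cdot)$}\label{sec:r}
\subsection{Upper bounds and a reduction}
\begin{lemma}\label{lem:upper}
One has $\aux(r)\le n^2-1$. If $n=2$ then $\aux(r)\le1$.
\end{lemma}
\begin{proof}
Put $\tilde C=C\otimes I+I\otimes C^\top$ and $\tilde Z=Z\otimes I-I\otimes Z^\top$. We claim that
\begin{equation}\label{newSDP}
r(C)\le c\iff\begin{bmatrix}2cI+\tilde Z&\tilde C\\ \tilde C^*&2cI-\tilde Z\end{bmatrix}\succeq0\ \text{ for some }Z\in\rH_n,\ \tr Z=0 .
\end{equation}
Suppose that $(C,Z)$ satisfies the inequality in \eqref{SDPr}. Transpose it and exchange the two blocks, to see that $(C^\top,-Z^\top)$ satisfies it too. Tensoring with $I$ and adding gives the inequality in \eqref{newSDP}. Adding a multiple of $I$ to $Z$ does not change $\tilde Z$, so we can make $\tr Z=0$. Conversely, the inequality in \eqref{newSDP} gives $r(\tilde C)\le 2c$. The vectors $x\otimes\bar x$ show that $2r(C)\le r(\tilde C)$.

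Let $n=2$. The matrices $xx^*$ with $\|x\|=1$ are affinely parametrized by the unit vectors $p\in\R^3$. So $r(C)=\max_{\|p\|\le1}\|L_C\binom1p\|$, where $L_C\in\R^{2\times4}$ is linear in $C$. By the S-lemma \cite{BN01}, $r(C)\le1$ if and only if $L_C^\top L_C\preceq\diag(1-z,zI_3)$ for some $z\in\R$. Hence
\[
r(C)\le c\iff\begin{bmatrix}\diag(c-z,zI_3)&L_C^\top\\L_C&cI_2\end{bmatrix}\succeq0\ \text{ for some }z\in\R.\qedhere
\]
\end{proof}

For the lower bounds we pass to monic quadratic matrix polynomials. Let
\[
\cM_n(\F)=\{(P,Q)\in\rH_n(\F)^2:\ t^2I-tP+Q\succeq0\text{ for all }t\in\R\}.
\]

\begin{lemma}\label{lem:monic}
Let $r_\F$ be the norm $(A,B)\mapsto r(A+\bi B)$ on $\rH_n(\F)^2$. Then $\aux(\cM_n(\F))\le\aux(r_\F)<\infty$.
\end{lemma}
\begin{proof}
The inequality $r(A+\bi B)\le1$ says that $\cos\theta A+\sin\theta B\preceq I$ for all $\theta$. With $\tau=\tan(\theta/2)$ this becomes $(I-A)-2\tau B+\tau^2(I+A)\succeq0$ for all $\tau\in\R$. Substitute $A=I-2\varepsilon^2Q$, $B=\varepsilon P$ and $\tau=\varepsilon t$, to get
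\[
t^2(I-\varepsilon^2Q)-tP+Q\succeq0\quad\text{for all }t\in\R .
\]
At an interior point of $\cM_n(\F)$ one has $t^2I-tP+Q\succeq\delta(1+t^2)I$ for some $\delta>0$. So Lemma \ref{lem:limit} applies as $\varepsilon\to0$. Finiteness follows from \eqref{SDPr}.
\end{proof}

\begin{theorem}\label{thm:monic}
If $n\ge2$ then $\aux(\cM_n(\R))\ge n(n-1)/2$. If $n\ge3$ then $\aux(\cM_n(\C))\ge n^2-1$.
\end{theorem}

Since $\cM_2(\R)$ is a section of $\cM_2(\C)$, Theorem \ref{thm:r} follows from Theorem \ref{thm:monic} and the last two lemmas. The rest of this section proves Theorem \ref{thm:monic}.

The case $n=2$ is elementary. Take $P=\left[\begin{smallmatrix}0&p\\p&0\end{smallmatrix}\right]$ and $Q=\diag(q,1)$. This section of $\cM_2(\R)$ is $\{(p,q):q\ge0,\ |p|\le1+\sqrt q\}$. Its extreme point $(1,0)$ is not exposed. A set \eqref{rep} with $\cB=0$ has only exposed faces \cite{RG95}, so $\aux(\cM_2(\R))\ge1$.

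\subsection{A graded space of kernels}
From now on in this section $n\ge3$, $m=n-1$ and $k=\aux(\cM_n(\F))$. We write $x=(1,u)$ and $y=(1,u')$ with $u,u'\in\F^m$. Identify $(P,Q)$ with the polynomial $x^*(t^2I-tP+Q)x$ in $t$ and the real coordinates of $u$. The span $\cL$ of $\cM_n(\F)$ consists of the polynomials $x^*(ct^2I-tP+Q)x$ with $c\in\R$. For every $G\in\F^{n\times n}$,
\[
f_G(t,x):=\|(tI-G)x\|^2\in\cM_n(\F).
\]
The two arguments of a kernel are denoted by $(t,x)$ and $(t',y)$.

\begin{lemma}\label{lem:graded}
There are an open ball $\Omega\subset\{x\in\F^n:x_1=1\}$ and a finite dimensional space $\cE=\cE_0\oplus\cE_1\oplus\cE_2$ of kernels on $\R\times\Omega$ with the following properties.
\begin{enumerate}[{\rm (a)}]
\item The elements of $\cE_0$, $\cE_1$, $\cE_2$ have the forms $\alpha(x,y)$, $t'\gamma(x,y)+t\gamma(y,x)$, $tt'\alpha(x,y)$ respectively. Their diagonals lie in $\cL$.
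\item Each $f\in\cM_n(\F)$ is the diagonal of a positive kernel in $\cE$.
\item The subspace $\cN=\cN_0\oplus\cN_1\oplus\cN_2$ of kernels with zero diagonal has dimension at most $k$.
\item $\cE$ is invariant under $\Delta=\partial_t+\partial_{t'}$, and hence under simultaneous translation of $t$ and $t'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cE'$ be given by Lemma \ref{lem:ker}, and restrict it to the product of an interval and a ball $\Omega$. Expand its elements in powers of $t-t_0$ and $t'-t_0$. Choose $t_0$ so that the maps $b\mapsto b^{[0]}$ and $b\mapsto(b^{[0]},b^{[1]})$ have maximal rank. Since $\cM_n(\F)$ is invariant under translation of $t$, we may assume $t_0=0$. Differentiating the Taylor coefficients with respect to $t_0$ amounts to applying $\Delta$. So Lemma \ref{lem:rank} gives $\Delta\ini_j\cE'\subseteq\ini_{j-1}\cE'$ for $j=1,2$.

Let $\cE_j$ consist of the elements of $\ini_j\cE'$ that have degree at most one in each of $t,t'$ and whose diagonal lies in $\cL$. Then (a) and (d) hold. For $f\in\cM_n(\F)$, the polynomials $\varepsilon^2f(t/\varepsilon,x)$ lie in $\cM_n(\F)$ and stay bounded as $\varepsilon\to0$. Apply Lemma \ref{lem:scale} to their positive kernels, scaling only $t$ and taking $w=2$. We obtain a positive kernel in $\ini\cE'$ with diagonal $f$. By \eqref{CS} it has degree at most one in each of $t,t'$. This proves (b). It follows that the diagonal map $\cE\to\cL$ is onto, which gives (c).
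\end{proof}

We identify an element of $\cE_1$ with its function $\gamma$, and put
\[
\cA_x=\{\gamma(x,\cdot):\ \gamma\in\cE_1\}.
\]
A kernel $b\in\cN$ is symmetric and vanishes on the diagonal. Therefore
\[
b(\xi,\xi+\eta)=g_b(\xi)(\eta)+O(\|\eta\|^3),\qquad \xi=(t,u),
\]
where $g_b(\xi)$ is a real quadratic form on $\R\times\F^m$.

By (d), the rank of $b\mapsto g_b(t,u)$ does not depend on $t$. Choose $x_0\in\Omega$ at which this rank and $\dim\cA_x$ are both maximal. We may assume that $x_0=e_1$. Indeed, take a unitary $U$ over $\F$ with $Ue_1\in\F x_0$, substitute $Ux/(Ux)_1$ and $Uy/(Uy)_1$ for $x$ and $y$, and multiply all kernels by $|(Ux)_1|\,|(Uy)_1|$. This preserves (a)--(d) and both ranks. Shrink $\Omega$ to a ball about $e_1$ on which both ranks are constant. By analyticity, shrinking changes no dimension.

The point $t=0$, $u=0$ is now the origin. Define
\[
\cN^\circ=\{b\in\cN:\ b(0,\cdot)=0\},\qquad \cQ=\{g_b(0):\ b\in\cN\}.
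\]
The form $g_b(0)$ is determined by the row $b(0,\cdot)$, so
\begin{equation}\label{count}
k\ge\dim\cN\ge\dim\cN^\circ+\dim\cQ .
\end{equation}

\subsection{Counting Taylor coefficients}
We shall use the following fact twice. The real span of the rank one idempotents over $\F$ is the space of all matrices with real trace. This holds because every rank one nilpotent is a difference of two such idempotents, and these nilpotents span the traceless matrices. For $\F=\C$ the rank one idempotents form a connected analytic manifold, so every nonempty open set of them has the same span.

Let $\beta\ne0$ be an $\F$-linear functional on $\F^m$, and put
\[
T_\beta=\{u\in\F^m:\ \beta u\in\R\}.
\]
We embed $T_\beta$ in the $(t,u)$-space by setting $t=\beta u$. Its real dual is denoted by $T_\beta^\vee$.

\begin{lemma}\label{lem:unique}
Let $R=v\ell\in\F^{m\times m}$, where $v$ is a column, $\ell$ is a row, $\ell v=\pm1$ and $\beta v\ne0$. The only positive polynomial kernel on $T_\beta$ with diagonal $\|(tI-R)u\|^2$ is
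\[
\Re\big((tI-R)u\big)^*(t'I-R)u'.
\]
\end{lemma}
\begin{proof}
Write the kernel as $\langle\psi(u),\psi(u')\rangle$ with a real polynomial vector $\psi$. Then $\psi(0)=0$, the degree of $\psi$ is at most two, and its quadratic part has norm $|t|\,\|u\|$. Hence $\psi=t\psi_1-\psi_0$ with real linear maps $\psi_0,\psi_1$. Comparing terms of degrees four and two gives
\[
\langle\psi_1u,\psi_1u'\rangle=\Re\, u^*u',\qquad \langle\psi_0u,\psi_0u'\rangle=\Re(Ru)^*Ru' .
\]
The terms of degree three show that
\[
\omega(u,u')=\langle\psi_0u,\psi_1u'\rangle-\Re(Ru)^*u'
\]
is an alternating form on $T_\beta$. We must show that $\omega=0$.

If $\ell u=0$ then $\psi_0u=0$, so $\omega(u,\cdot)=0$. Put $s=\ell v$ and $u_0=sv/(\beta v)\in T_\beta$. Then $\beta u_0=s$ and $Ru_0=su_0$, so $\psi(u_0)=0$. Thus $\psi_0u_0=s\psi_1u_0$, and $\omega(u_0,\cdot)=0$. The subspace $T_\beta\cap\ker\ell$ has real codimension at most two in $T_\beta$ and does not contain $u_0$. So the radical of $\omega$ has codimension at most one. An alternating form has even rank, and hence $\omega=0$.
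\end{proof}

Let $\cW=\{W\in\F^{m\times m}:W^*=-W,\ \tr W=0\}$, and consider on $T_\beta$ the cubic kernels
\[
c_W=(t-t')\,\Re\, u^*Wu',\qquad \cC_\beta=\{c_W:\ W\in\cW\}.
\]
The map $W\mapsto c_W$ is injective. This is clear for $\F=\R$. For $\F=\C$, the equality $c_W=0$ forces $W$ to annihilate $\ker\beta$. Then $W$ is a multiple of $\beta^*\beta$, and $\tr W=0$ gives $W=0$.

\begin{lemma}\label{lem:jets}
For every $\beta\ne0$ the following hold.
\begin{enumerate}[{\rm (a)}]
\item For each $W\in\cW$ there is $b\in\cN^\circ$ whose cubic Taylor part at the origin restricts to $c_W$ on $T_\beta$.
\item For this $b$ and each $a\in T_\beta$, the form $\partial_ag_b(0)$ lies in $\cQ$. Its restriction to $T_\beta$ is $-t\,\Re\, a^*Wu$.
\item The functionals $u\mapsto\Re\, a^*Wu$ with $a\in T_\beta$ and $W\in\cW$ span $T_\beta^\vee$. For $\F=\C$, those with $a\in\ker\beta$ already span it.
\end{enumerate}
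In particular $\dim\cN^\circ\ge\dim\cW$, and the restriction of $\cQ$ to $T_\beta$ contains $t\,T_\beta^\vee$.
\end{lemma}
\begin{proof}
(a) The rank one idempotents $v\ell$ with $\beta v\ne0$ are dense among all rank one idempotents. So $W=\sum_i\alpha_iR_i$ with real $\alpha_i$ and idempotents $R_i$ of this kind. For $G=\left[\begin{smallmatrix}0&\beta\\0&\pm\varepsilon R_i\end{smallmatrix}\right]$ we have
\[
f_G=|t-\beta u|^2+\|(tI\mp\varepsilon R_i)u\|^2 .
\]
Choose a positive kernel $b^\pm_{i,\varepsilon}\in\cE$ with this diagonal. These kernels are bounded as $\varepsilon\to0$, and their rows at the origin vanish. The diagonal of
\[
b_\varepsilon=\sum_i\alpha_i(b^-_{i,\varepsilon}-b^+_{i,\varepsilon})
\]
is $4\varepsilon t\,\Re\, u^*Wu=0$. Hence $b_\varepsilon\in\cN^\circ$.

Restrict to $T_\beta$, scale all coordinates, and take $w=4$. The rescaled kernel of $b^\pm_{i,\varepsilon}$ has diagonal $\|(tI\mp R_i)u\|^2$. By Lemma \ref{lem:scale}, all these rescaled kernels converge along a subsequence to positive polynomial kernels. Lemma \ref{lem:unique} identifies the limits. So the rescaled kernel of $b_\varepsilon$ tends to
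\[
2t\,\Re\, u^*Wu'+2t'\,\Re(Wu)^*u'=2c_W .
\]
Now apply Lemma \ref{lem:scale}(a) to the restriction of $\cN^\circ$ to $T_\beta$.

(b) Since $g_b(0)=0$, Lemma \ref{lem:rank} gives $\partial_ag_b(0)\in\cQ$. This form is the part of $b(a,a+\eta)$ that is linear in $a$ and quadratic in $\eta$. For $\eta\in T_\beta$ it equals $c_W(a,a+\eta)=-(\beta\eta)\,\Re\, a^*W\eta$.

(c) Let $u\ne0$. As $m\ge2$, the vectors $Wu$ fill the real orthogonal complement of $u$. For $\F=\R$ this is nonzero, and $T_\beta=\R^m$. For $\F=\C$ it has dimension $2m-1\ge3$, while the real orthogonal complement of $\ker\beta$ has dimension two. In both cases one of the stated functionals is nonzero at $u$.
\end{proof}

For $\F=\R$, Lemma \ref{lem:jets} and \eqref{count} give $k\ge m(m-1)/2+m=n(n-1)/2$. This proves the real case of Theorem \ref{thm:monic}. For the rest of the section we assume, aiming at a contradiction, that
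\begin{equation}\label{hyp}
\F=\C,\qquad k\le n^2-2=(m^2-1)+2m .
\end{equation}

\begin{lemma}\label{lem:tight}
Under assumption \eqref{hyp}, $\cN_0=0$ and $\dim\cA_x\le 2n-1$ for all $x\in\Omega$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:graded}(a), $\cQ=\cQ_0\oplus t\Lambda$. Here $\cQ_0$ comes from $\cN_0$ and consists of quadratic forms in $u$, while $\Lambda$ is a space of real linear functionals of $u$. Lemma \ref{lem:jets} gives $\dim\cQ\ge\dim T_\beta=2m-1$.

Suppose that equality holds. Then $\cQ$ restricts to exactly $t\,T^\vee_\beta$ for each $\beta$. The forms in $\cQ_0$ therefore vanish on every complex hyperplane $\ker\beta$, so $\cQ_0=0$ and $\dim\Lambda=2m-1$. Take $u\ne0$ annihilated by $\Lambda$, and $\beta$ with $\beta u=1$. Then $\Lambda$ does not restrict onto $T_\beta^\vee$, which is a contradiction. So $\dim\cQ\ge2m$. Since $\dim\cW=m^2-1$, \eqref{count} and \eqref{hyp} now force
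\begin{equation}\label{equal}
\dim\cQ=2m,\qquad\dim\cN^\circ=m^2-1,\qquad \cN^\circ=\{b\in\cN:\ g_b(0)=0\}.
\end{equation}

By Lemma \ref{lem:jets}(a) and \eqref{equal}, restricting the cubic part to $T_\beta$ is an isomorphism $\cN^\circ\to\cC_\beta$ for every $\beta$. Let $b\in\cN_0\cap\cN^\circ$. Its cubic part depends only on $u,u'$. If $u,u'$ are linearly independent over $\C$, choose $\beta$ with $\beta u=\beta u'=1$. All elements of $\cC_\beta$ vanish at $(u,u')$. So the cubic part of $b$ vanishes on a dense set, and $b=0$. The space $\cN^\circ$ is graded, and hence $\cN^\circ\subseteq\cN_1\oplus\cN_2$.

It follows that each $b\in\cN^\circ$ vanishes when $t=t'=0$. For $a\in\ker\beta$ the form $\partial_ag_b(0)\in\cQ$ then vanishes on $\{t=0\}$, so it lies in $t\Lambda$. By Lemma \ref{lem:jets}(b),(c), $\Lambda$ restricts onto $T_\beta^\vee$ for every $\beta$. So $\Lambda$ annihilates no nonzero vector, and $\dim\Lambda=2m$. By \eqref{equal}, $\cQ_0=0$ and $\cN_0\subseteq\cN^\circ$. Thus $\cN_0=0$.

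By \eqref{equal}, the rows of $\cN_1$ at the origin span a space of dimension at most $2m$. Every $P\in\rH_n$ with $P_{11}=0$ has the form $G+G^*$ with $Ge_1=0$. The component in $\cE_1$ of a positive kernel of $f_G$ has diagonal $-t\,x^*Px$ and zero row at the origin. These components and $\cN_1$ span a subspace of codimension at most one in $\cE_1$. Hence $\dim\cA_{e_1}\le2m+1$, and $\dim\cA_x$ is constant on $\Omega$.
\end{proof}

\subsection{The last variable}
Since $\cN_0=0$, each $Q\in\rH_n$ determines a unique $b_Q\in\cE_0$ with diagonal $x^*Qx$. It depends linearly on $Q$. For each $G\in\C^{n\times n}$ fix a positive kernel in $\cE$ with diagonal $f_G$. Applying $\Delta$ and $\Delta^2$ to it shows that it has the form
\[
b_{G^*G}(x,y)-t'\gamma_G(x,y)-t\gamma_G(y,x)+tt'b_I(x,y),
\]
where $\gamma_G\in\cE_1$ satisfies
\begin{equation}\label{sym}
\gamma_G(x,y)+\gamma_G(y,x)=b_{G+G^*}(x,y).
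\end{equation}
Setting $t=t'=0$ shows that $b_Q$ is positive for $Q\succeq0$. If $Gx=sx$ with $x\in\Omega$ and $s\in\R$, then $f_G(s,x)=0$ and the row at $(s,x)$ vanishes. Its coefficient of $t'$ gives
\begin{equation}\label{eig}
\gamma_G(x,\cdot)=s\,b_I(x,\cdot).
\end{equation}

\begin{lemma}\label{lem:kappa}
There is a real analytic $\kappa:\Omega\times\Omega\to\C$ with $\kappa(y,x)=\overline{\kappa(x,y)}$ and $\kappa(x,x)=1$, such that
\[
b_Q(x,y)=\Re\big(\kappa(x,y)\,x^*Qy\big)\quad\text{for all }Q\in\rH_n .
\]
\end{lemma}
\begin{proof}
Let $x\ne y$, and write $b_Q(x,y)=\tr QM$ with $M\in\rH_n$. By \eqref{CS}, $\ell M\ell^*=0$ for each row $\ell$ with $\ell x=0$ or $\ell y=0$. Expand $M$ in a basis of $\C^n$ that begins with $x,y$. This gives $M=(\kappa yx^*+\bar\kappa xy^*)/2$ for a unique $\kappa=\kappa(x,y)$. The symmetry of $b_Q$ gives $\kappa(y,x)=\overline{\kappa(x,y)}$.

The function $\Re\kappa=b_{e_1e_1^*}$ is analytic and equals $1$ on the diagonal. For $Q=e_1w^*+we_1^*$ we have $\Im\, x^*Qy=\Im\, w^*(y-x)$. So for each real coordinate $z_i$ of $u'-u$, the product $z_i\Im\kappa$ extends to an analytic function $h_i$ on $\Omega\times\Omega$. From $z_2h_1=z_1h_2$ we see that $z_1$ divides $h_1$. Then $h_1/z_1$ is an analytic extension of $\Im\kappa$. It is antisymmetric, so it vanishes on the diagonal.
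\end{proof}

Shrink $\Omega$ so that $\kappa$ has no zeros, and put
\[
\Gamma_G(x,y)=\Re\big(\kappa(x,y)\,(Gx)^*y\big).
\]
This function is real linear in $G$, and it satisfies \eqref{sym} and \eqref{eig} in place of $\gamma_G$. Therefore
\begin{equation}\label{defect}
\begin{gathered}
\gamma_G-\Gamma_G\text{ is antisymmetric, and it vanishes if $x$ or $y$}\\
\text{is an eigenvector of $G$ with a real eigenvalue.}
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:linear}
If $\tr G$ is real then $\Gamma_G\in\cE_1$.
\end{lemma}
\begin{proof}
Let $\cS_x$ be the space of functions $y\mapsto\Re(\kappa(x,y)\lambda y)$, where $\lambda$ runs over all complex rows. The $1$-jet of a function at a point is the pair formed by its value and its differential. As $\kappa$ has no zeros, the functions in $\cS_x$ realize all $1$-jets at each point of $\Omega$. These jets form a space of dimension $2n-1$.

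\emph{Step 1: $\cA_x\subseteq\cS_x$ and $\dim\cS_x=2n-1$ for each $x\in\Omega$.}
Let $\ell\ne0$ be a row with $\ell x=0$, and put $\Pi=\Omega\cap\ker\ell$. Let $G=v\ell$ with any $v\in\C^n$. By \eqref{eig}, $\gamma_G(x,\cdot)=0$. Lemma \ref{lem:rank} shows that the derivatives $\partial_a\gamma_G(x,\cdot)$ in the first argument lie in $\cA_x$. Here $a\in\{0\}\times\C^m$, and $\ell a$ takes all complex values. By \eqref{defect},
\begin{equation}\label{deriv}
\partial_a\gamma_G(x,y)=\Re\big(\kappa(x,y)\,\overline{\ell a}\;v^*y\big)\quad\text{for }y\in\Pi .
\end{equation}
Hence $\cS_x|_\Pi\subseteq\cA_x|_\Pi$.

Now take $v=\ell^*$. By \eqref{deriv}, the functions $\partial_a\gamma_G(x,\cdot)$ vanish on $\Pi$. Moreover $\gamma_G(x,\cdot)=\gamma_G(\cdot,x)=0$ and $\gamma_G(y,y)=|\ell y|^2$. So the mixed second derivative of $\gamma_G$ at $(x,x)$, taken in direction $a$ in both arguments, is $|\ell a|^2$. Thus $\partial_a\gamma_G(x,\cdot)\ne0$ whenever $\ell a\ne0$. This gives a two dimensional subspace of $\cA_x$ that vanishes on $\Pi$. By Lemma \ref{lem:tight}, $\dim\cA_x|_\Pi\le2n-3$.

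The $1$-jets at $x$ of functions on $\Pi$ form a space of dimension $2n-3$, and $\cS_x|_\Pi$ realizes all of them. So $\cA_x|_\Pi=\cS_x|_\Pi$, and the elements of this space are determined by their $1$-jets at $x$. Since $n\ge3$, each $y\in\Omega$ lies in some such $\Pi$. Hence an element of $\cA_x+\cS_x$ with zero $1$-jet at $x$ is zero. This proves Step 1.

\emph{Step 2: $\gamma_G=\Gamma_G$ if $G=v\ell$, $v\in\Omega$, $\ell v=1$ and $\Pi=\Omega\cap\ker\ell\ne\emptyset$.}
Put $\sigma=\gamma_G-\Gamma_G$. By Step 1 and \eqref{defect}, the function $\sigma(x,\cdot)$ lies in $\cS_x$ and vanishes on $\Pi$. Since $\dim\cS_x=2n-1$, it is determined by its $1$-jet at a point of $\Pi$. Therefore $\sigma(x,y)=\Re(\zeta(x)\kappa(x,y)\ell y)$ for some $\zeta(x)\in\C$. For $x\notin\Pi$, the equality $\sigma(x,x)=0$ then gives
\[
\sigma(x,y)=e(x)h(x,y),\qquad h(x,y)=\Im\big(\kappa(x,y)\,\overline{\ell x}\;\ell y\big),\qquad e(x)\in\R .
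\]
As $Gv=v$, \eqref{defect} yields $e(x)h(x,v)=0$. The analytic function $h(\cdot,v)$ is not identically zero, since its differential is nonzero on $\Pi$. So $e(x)=0$ on a dense set, and $\sigma=0$ by continuity.

The matrices $G$ in Step 2 form a nonempty open set of rank one idempotents. They span the space of matrices with real trace, and the lemma follows.
\end{proof}

The next lemma rests on the fact that our kernels have finite dimensional range. This comes from the finite order of the matrices in \eqref{rep}.

\begin{lemma}\label{lem:finite}
If $Z\in\rH_n$ is indefinite, then $\Im(\kappa(x,y)\,x^*Zy)$ is not identically zero on $\Omega\times\Omega$.
\end{lemma}
\begin{proof}
Suppose the contrary. Wherever $x^*Zy\ne0$, the number $\kappa(x,y)$ is then a real multiple of $y^*Zx$. After multiplying $Z$ by a nonzero real number, there is $v_0\in\Omega$ with $v_0^*Zv_0=1$. As $Z$ is indefinite, there is $v_1\in\C^n$ with $v_0^*Zv_1=0$ and $v_1^*Zv_1=-1$. Choose rows $\ell_0,\ell_1$ with $\ell_iv_j=\delta_{ij}$.

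For small $z\in\C$ let $x(z)$ be the multiple of $v_0+zv_1$ that lies in $\Omega$. Consider the positive kernels
\[
K_i(z,z')=b_{\ell_i^*\ell_i}(x(z),x(z')),\qquad i=0,1 .
\]
Put $s=\bar zz'$. By Lemma \ref{lem:kappa} there is a real function $\rho(z,z')$, the same for both $i$, with $K_i=\rho\,\Re\big(s^i(1-\bar s)\big)$. That is,
\[
K_0=\rho\,(1-\Re s),\qquad K_1=\rho\,(\Re s-|s|^2).
\]
Hence $K_1+|s|^2K_0=(\Re s)(K_0+K_1)$. On a small circle $|z|=|z'|=\varepsilon$ this reads
\[
K_1+\varepsilon^4K_0=(\Re z\,\Re z'+\Im z\,\Im z')\,(K_0+K_1).
\]
Let $\cF$ be the sum of the ranges of $K_0$ and $K_1$ restricted to this circle. It is a finite dimensional space of continuous functions. It is nonzero, because the diagonal of $K_0$ is positive. Since $K_0$ and $K_1$ are positive kernels, the left side has range $\cF$, and the right side has range $(\Re z)\cF+(\Im z)\cF$.

So $\cF$ is invariant under multiplication by $\Re z$. By the Cayley--Hamilton theorem, $\chi(\Re z)\cF=0$ for a nonzero polynomial $\chi$. But $\chi(\Re z)$ has finitely many zeros on the circle. Thus $\cF=0$, which is a contradiction.
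\end{proof}

\textbf{Proof of Theorem \ref{thm:monic}.}
It remains to refute \eqref{hyp}. Under \eqref{hyp} we have $\dim\cE_1\le n^2+k\le2n^2-2$. The matrices with real trace form a real space of dimension $2n^2-1$. By Lemma \ref{lem:linear}, $\Gamma_G=0$ for some $G\ne0$ with real trace. Setting $y=x$ shows that $G=\bi Z$ with $Z\in\rH_n$. Then $\tr Z=0$, so $Z$ is indefinite. But $\Gamma_G=\Im(\kappa(x,y)\,x^*Zy)$, and this contradicts Lemma \ref{lem:finite}.\qed

\section{The number of variables for $r^\vee(\cdot)$}\label{sec:dual}
Let $\cL$ now be the real space of polynomials $P(t)$ of degree at most $2d$ with coefficients in $\rH_m$. Let $\cP\subset\cL$ be the cone given by $P(t)\succeq0$ for all $t\in\R$. The matrix Fej\'er--Riesz theorem \cite{RR71} states that $P\in\cP$ if and only if
\begin{equation}\label{FR}
P(t)=\sum_i g_i(t)g_i(\bar t)^*
\end{equation}
for finitely many $g_i\in\C[t]^m$ of degree at most $d$. We first bound $\aux(\cP)$ from below. We then obtain $\cP$ as a limit of sections of the epigraph of $r^\vee$.

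\begin{lemma}\label{lem:P}
If $m\ge3$ and $d\ge1$ then $\aux(\cP)\ge m^2d^2-d(d+1)/2$.
\end{lemma}
\begin{proof}
By \eqref{FR}, $\aux(\cP)$ is finite. Identify $P$ with the polynomial $x^*P(t)x$ in $\xi=(t,u)$, where $x=(1,u)\in\C^m$. Apply Lemma \ref{lem:ker} to the base $\{\int_0^1\tr P(t)\,dt=1\}$ of $\cP$. We get a space $\cE$ with $\dim\cE\le(2d+1)m^2+\aux(\cP)$ that contains a positive kernel for each element of $\cP$. Since $\cP$ is invariant under translation of $\xi$, we may assume that the kernels are defined near $0$.

For $\phi\in\cP$, the polynomials $\varepsilon^{2d+2}\phi(\xi/\varepsilon)$ lie in $\cP$ and are bounded as $\varepsilon\to0$. By Lemma \ref{lem:scale}, $\ini\cE$ contains a positive polynomial kernel $\sum_i\psi_i(\xi)\psi_i(\eta)$ with diagonal $\phi$.

Take $\phi=|h|^2$ with $h=\sum_{j=1}^m h_j(t)x_j$. Here $h_j\in\C[t]$ has degree at most $d$, and $h_2,h_3$ are coprime of degree $d$. Since $|\psi_i|\le|h|$, each $\psi_i$ is real affine in $u$, has degree at most $d$ in $t$, and vanishes where $h$ does. For each real $t$ the function $h(t,\cdot)$ is complex affine and nonconstant. Hence $\psi_i=\Re(a_i(t)h)$ for some $a_i(t)\in\C$. Comparing the coefficients of $x_2$ and $x_3$ shows that $a_ih_2$ and $a_ih_3$ are polynomials of degree at most $d$. By B\'ezout's identity $a_i$ is a polynomial, and therefore a constant. So the kernel is a symmetric real bilinear form in $h(\xi)$ and $h(\eta)$. Its diagonal identifies it as $\Re\,\overline{h(\xi)}h(\eta)$.

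The admissible $h$ are dense. So $\ini\cE$ contains all kernels $\Re\, v(\xi)^*Yv(\eta)$, where $v=(t^ix_j)_{0\le i\le d,\,1\le j\le m}$ and $Y\in\rH_{m(d+1)}$. The real span of the vectors $v(\xi)$ is $\R^{d+1}\oplus\C^{(m-1)(d+1)}$. Thus $Y$ gives the zero kernel only if it is purely imaginary and supported on the first summand. Hence
\[
m^2(d+1)^2-d(d+1)/2\le\dim\ini\cE\le(2d+1)m^2+\aux(\cP).\qedhere
\]
\end{proof}

\textbf{Proof of Theorem \ref{thm:dual}.}
The upper bound is \eqref{SDPdual}. Put $p=d+1$. By \eqref{SDPdual}, $r^\vee(C\oplus0)=r^\vee(C)$. So we may assume that $n=2mp$, and divide matrices of order $n$ into blocks of order $m$.

Fix distinct $\lambda_1,\ldots,\lambda_p$ in the open upper half plane. Let $V\subset\C^n$ be the space of vectors
\[
\big(g(\lambda_1),\ldots,g(\lambda_p),g(\bar\lambda_1),\ldots,g(\bar\lambda_p)\big),\qquad g\in\C[t]^m,\ \deg g\le d,
\]
and let $S$ be the orthogonal projection onto $V^\perp$. For $Y\in\rH_n$, let $\pi(Y)$ be obtained by keeping the blocks $(j,p+j)$ and $(p+j,j)$, $1\le j\le p$, and replacing all other blocks by zero. For $P\in\cL$, let $H(P)$ be the matrix in the image of $\pi$ whose block $(j,p+j)$ is $P(\lambda_j)$. The map $H$ is injective, because $H(P)$ determines $P$ at $2d+2$ points. So \eqref{FR} gives
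\begin{equation}\label{PY}
P\in\cP\iff \pi(Y)=H(P)\ \text{ for some }Y\succeq0\text{ with }\tr SY=0 .
\end{equation}
A sum \eqref{FR} vanishes only if all $g_i$ do. Hence $Y=0$ is the only solution in \eqref{PY} for $P=0$.

Let $U=\diag(z_1I_m,\ldots,z_pI_m,-z_1I_m,\ldots,-z_pI_m)$ with $|z_j|=1$. If all $z_j=1$ then $V\cap UV=0$, since $g$ is determined by its values at $p$ points. So we can fix distinct $z_j$ near $1$ with $V\cap UV=0$. Then
\[
D:=S+USU^*\succ0,\qquad \{X+U^*XU:\ X\in\rH_n\}=\ker\pi .
\]
Put $C=U(I-\frac\varepsilon2H(P))$, and let
\[
\cK_\varepsilon=\big\{P\in\cL:\ r^\vee(D^{1/2}CD^{1/2})\le\tr D-\varepsilon\tr SH(P)+\varepsilon^{3/2}\big\}.
\]
This set is an affine preimage of the epigraph of $r^\vee$. By \eqref{SDPdual}, the left side of the inequality is the minimum of $\tr DX$ subject to $\left[\begin{smallmatrix}X&C\\C^*&X\end{smallmatrix}\right]\succeq0$.

Write $X=I+\varepsilon X_1$ and $Y=X_1+U^*X_1U+H(P)$. As $X_1$ varies, $Y$ runs over all solutions of $\pi(Y)=H(P)$, and $\tr DX_1=\tr S(Y-H(P))$. Apply the congruence by $\left[\begin{smallmatrix}U&U\\I&-I\end{smallmatrix}\right]$. It shows that $P\in\cK_\varepsilon$ if and only if, for some $X_1\in\rH_n$,
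\begin{equation}\label{Keps}
\tr SY\le\sqrt\varepsilon,\qquad
\begin{bmatrix}4I+\varepsilon(Y-2H(P))&\varepsilon(U^*X_1U-X_1)\\ \varepsilon(U^*X_1U-X_1)&\varepsilon Y\end{bmatrix}\succeq0 .
\end{equation}

Let $P\in\cP$, and take a solution $Y_0$ in \eqref{PY}. Since $\pi(I)=0$, we can take $Y=Y_0+(\sqrt\varepsilon/\tr S)I$, with $X_1$ bounded as $\varepsilon\to0$. The Schur complement of the first block in \eqref{Keps} is $\varepsilon Y-O(\varepsilon^2)$, which is positive definite for small $\varepsilon$. So $P\in\cK_\varepsilon$ for all small $\varepsilon$.

Conversely, let $P\in\cK_\varepsilon$ along a sequence $\varepsilon\to0$. Then there are $Y_\varepsilon\succeq0$ with $\pi(Y_\varepsilon)=H(P)$ and $\tr SY_\varepsilon\to0$. If they were unbounded, a limit point of $Y_\varepsilon/\|Y_\varepsilon\|_F$ would be a nonzero solution in \eqref{PY} for the zero polynomial. So they have a limit point, and $P\in\cP$.

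Lemma \ref{lem:limit} gives $\aux(r^\vee)\ge\aux(\cP)$, and Lemma \ref{lem:P} gives the stated bound. For large $n$ take $m=\lceil n^{1/3}\rceil$ and $d=\lfloor n/(2m)\rfloor-1$. Then $md\ge n/2-2m$ and $d=O(n^{2/3})$, so the bound is at least $n^2/4-O(n^{4/3})$.\qed

\section{Applications to real $2\times m\times n$ tensors}\label{sec:appl}
In this section we prove Theorem \ref{thm:tensor}. Let $m\ge n\ge2$, and identify $\cT\in\R^2\otimes\R^m\otimes\R^n$ with its pair of slices $F_1,F_2\in\R^{m\times n}$. Then
\[
\|\cT\|_\sigma=\max_\theta\|\cos\theta F_1+\sin\theta F_2\|,
\]
and $\|\cdot\|_*$ is the dual norm for the standard inner product. Neither norm changes if the slices are padded with zeros.

\subsection{The spectral norm}
Put $F=[F_1\ F_2]$. We claim that $\|\cT\|_\sigma\le c$ if and only if
\begin{equation}\label{SDPspec}
\begin{bmatrix}cI_m&F_1&F_2\\F_1^\top&cI_n&W\\F_2^\top&-W&cI_n\end{bmatrix}\succeq0\ \text{ for some }W=-W^\top\in\R^{n\times n}.
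\end{equation}
This is a form of Calder\'on's theorem on biquadratic forms \cite{Cal73}. The claim is clear for $c\le0$, so by homogeneity we take $c=1$. The inequality $\|\cT\|_\sigma\le1$ says that
\[
P(t)=(1+t^2)I-(F_1+tF_2)^\top(F_1+tF_2)\succeq0\quad\text{for all }t\in\R .
\]
Apply \eqref{FR} and take real parts. The condition holds if and only if $P(t)=[I\ \ tI]\,Y\,[I\ \ tI]^\top$ for some real $Y\succeq0$. The real symmetric solutions of this equation are $Y=\left[\begin{smallmatrix}I&W\\-W&I\end{smallmatrix}\right]-F^\top F$ with $W=-W^\top$. A Schur complement gives \eqref{SDPspec}. So $\aux(\|\cdot\|_\sigma)\le n(n-1)/2$.

If $F_1,F_2$ are matrices $A,B\in\rS_n$ padded with zero rows, then $\|\cT\|_\sigma=r(A+\bi B)$. Lemma \ref{lem:monic} and Theorem \ref{thm:monic} give
\[
\aux(\|\cdot\|_\sigma)\ge\aux(r_\R)\ge n(n-1)/2 .
\]

\subsection{The nuclear norm}
For $c=1$ the inequality \eqref{SDPspec} is strictly feasible at $F=0$, $W=0$. By SDP duality, $2\|\cT\|_*$ is the minimum of $\tr N+\tr M$ subject to $\left[\begin{smallmatrix}N&F\\F^\top&M\end{smallmatrix}\right]\succeq0$. Here $N\in\rS_m$, and $M\in\rS_{2n}$ has symmetric off-diagonal blocks of order $n$. Let $f\in\R^{2mn}$ list the rows of $F$. Eliminating $N$ by a Schur complement, we find that $\|\cT\|_*\le c$ if and only if
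\[
\begin{bmatrix}2c-\tr M&f^\top\\ f&I_m\otimes M\end{bmatrix}\succeq0
\]
for some such $M$. This uses $3n(n+1)/2$ variables.

For the lower bound put $q=\lfloor n/2\rfloor$. For $C=A+\bi B$ with $A,B\in\rH_q$, let $\cT(C)$ be the $2\times2q\times2q$ tensor with slices $\hat A,\hat B$. Then $\|\cT(C)\|_\sigma=r(C)$ and $\langle\cT(C),\cT(C')\rangle=2\Re\tr C^*C'$.

The tensors $\cT(C)$ form the fixed space of the finite group generated by transposing the slices and by conjugating them by $\left[\begin{smallmatrix}0&-I\\I&0\end{smallmatrix}\right]$. This group preserves the inner product and the spectral norm. So the orthogonal projection onto the fixed space does not increase the spectral norm, and $\|\cT(C)\|_*=2r^\vee(C)$. Theorem \ref{thm:dual}, applied to matrices of order $q$, gives
\[
\aux(\|\cdot\|_*)\ge n^2/16-O(n^{4/3}).
\]
This completes the proof of Theorem \ref{thm:tensor}.\qed

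\begin{thebibliography}{FGPST22}
\bibitem{And73} T. Ando, Structure of operators with numerical radius one, \emph{Acta Sci. Math. (Szeged)} 34 (1973), 11--15.
\bibitem{Ave19} G. Averkov, Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization, \emph{SIAM J. Appl. Algebra Geom.} 3 (2019), 128--151.
\bibitem{BN01} A. Ben-Tal and A. Nemirovski, \emph{Lectures on Modern Convex Optimization}, SIAM, Philadelphia, 2001.
\bibitem{BCR98} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, Berlin, 1998.
\bibitem{BKT22} M. Bodirsky, M. Kummer and A. Thom, Spectrahedral shadows and completely positive maps on real closed fields, arXiv:2206.06312.
\bibitem{Cal73} A. P. Calder\'on, A note on biquadratic forms, \emph{Linear Algebra Appl.} 7 (1973), 175--177.
\bibitem{Faw21} H. Fawzi, The set of separable states has no finite semidefinite representation except in dimension $3\times2$, \emph{Comm. Math. Phys.} 386 (2021), 1319--1335.
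\bibitem{FGPST22} H. Fawzi, J. Gouveia, P. A. Parrilo, J. Saunderson and R. R. Thomas, Lifting for simplicity: concise descriptions of convex sets, \emph{SIAM Rev.} 64 (2022), 866--918.
\bibitem{FS18} H. Fawzi and M. Safey El Din, A lower bound on the positive semidefinite rank of convex bodies, arXiv:1705.06996.
\bibitem{FL23} S. Friedland and C.-K. Li, On semidefinite programming characterizations of the numerical radius and its dual norm, arXiv:2308.07287.
\bibitem{GPT13} J. Gouveia, P. A. Parrilo and R. R. Thomas, Lifts of convex sets and cone factorizations, \emph{Math. Oper. Res.} 38 (2013), 248--264.
\bibitem{HV07} J. W. Helton and V. Vinnikov, Linear matrix inequality representation of sets, \emph{Comm. Pure Appl. Math.} 60 (2007), 654--674.
\bibitem{LS26} G. Li and K. Shu, Bounds on the semidefinite programming complexity of the Euclidean ball, arXiv:2609.21089.
\bibitem{Mat93} R. Mathias, Matrix completions, norms and Hadamard products, \emph{Proc. Amer. Math. Soc.} 117 (1993), 905--918.
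\bibitem{RG95} M. Ramana and A. J. Goldman, Some geometric results in semidefinite programming, \emph{J. Global Optim.} 7 (1995), 33--50.
\bibitem{RR71} M. Rosenblum and J. Rovnyak, The factorization problem for nonnegative operator valued functions, \emph{Bull. Amer. Math. Soc.} 77 (1971), 287--318.
\bibitem{SSS11} R. Sanyal, F. Sottile and B. Sturmfels, Orbitopes, \emph{Mathematika} 57 (2011), 275--314.
\bibitem{SPW15} J. Saunderson, P. A. Parrilo and A. S. Willsky, Semidefinite descriptions of the convex hull of rotation matrices, \emph{SIAM J. Optim.} 25 (2015), 1314--1343.
\bibitem{Sch18} C. Scheiderer, Spectrahedral shadows, \emph{SIAM J. Appl. Algebra Geom.} 2 (2018), 26--44.
\bibitem{SS15} R. Sinn and B. Sturmfels, Generic spectrahedral shadows, \emph{SIAM J. Optim.} 25 (2015), 1209--1220.
\end{thebibliography}
\end{document}
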